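# Sharp error bounds under Guignard's constraint qualification for convex piecewise polynomial inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbara and Jourani showed that Guignard's constraint qualification characterizes Lipschitz error bounds for some convex inequalities and not for others. We determine the best error bound it gives when $g$ is convex and piecewise polynomial of degree at most $d$, on a closed semialgebraic domain in $\mathbb R^n$ whose interior meets $S=\{g\le 0\}$. The polynomials need not be convex and their regions need not be polyhedral. If Guignard's condition holds at every point of $S$, then $\operatorname{dist}(x,S)^\gamma\le \alpha\, g_+(x)$ on bounded sets, where

1. $\gamma=1$ if $d\le 3$ or $\dim S\le 1$;
2. $\gamma=d-2$ if $d\ge 4$ and $\dim S=2$;
3. $\gamma=d-1$ if $d\ge 4$ and $\dim S\ge 3$.

Counterexamples show that the orders $d-2$ and $d-1$ cannot be lowered for any $d\ge4$. Those for item 2 are finite everywhere, while those for item 3 are extended-valued. Without Guignard's condition the order can be $d^n$. We apply the result to the strong conical hull intersection property (SCHIP).

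**Keywords.** Guignard's condition, Hölder error bound, piecewise polynomial, SCHIP property.

**MSC.** 90C25, 90C31, 49J52, 14P10

## 1 Introduction

Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and suppose that a finite convex function is to be minimized over
$$S:=\{x: g(x)\le 0\}.$$
To pass from the optimality condition to a Lagrange multiplier, one must describe the normal cone $N(S,p)$ by means of $g$. With $g_+=\max(g,0)$, *Guignard's condition* is the requirement
$$N(S,p)=\mathbb R_+\partial g_+(p)\qquad\forall p\in S. \tag{G}$$
This is the form (7) of [2]. Since $\partial g_+(p)\subset N(S,p)$, it says that for each $p\in S$ and $u\in N(S,p)$ there is $c>0$ with
$$g_+(x)\ge c\,\langle u,x-p\rangle\qquad\forall x\in\mathbb R^n. \tag{1}$$
The constant may depend on $p$ and $u$. An error bound is a uniform estimate.

**Definition 1.1** *Let $\gamma\ge1$. The function $g$ has a bounded error bound of order $\gamma$ if for every $r>0$ there is $\alpha_r>0$ such that*
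$$\operatorname{dist}(x,S)^\gamma\le\alpha_r\,g_+(x)\qquad\text{whenever }\|x\|\le r.$$
*It has a local error bound of order $\gamma$ at $p\in S$ if such an inequality holds near $p$.*

A smaller order is a stronger property, and order 1 is the Lipschitz case. Zheng and Ng [14] characterized that case by a uniform version of (G). W. Li [9] proved that (G) itself suffices for a maximum of finitely many differentiable convex functions.

Barbara and Jourani [2] extended Li's theorem to Banach spaces. They also treated polyhedral $S$, and positively homogeneous $g$ with $\dim S\le2$. In the other direction, they used a polygon with infinitely many sides to build functions on $\mathbb R^2$ and $\mathbb R^3$ that satisfy (G) and have no Lipschitz error bound. An earlier example in $\mathbb R^4$ is due to Bauschke, Borwein and Tseng [4].

Infinitely many pieces are not needed for this failure.

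**Example 1.1** On $\mathbb R^2$ put $s=x^2-y$ and
$$g(x,y)=\max\{-y,\ s_+(x^2+s)\},\qquad\text{so that } S=\{y\ge x^2\}.$$
The Hessian of $s(x^2+s)$ has a diagonal entry $2$ and determinant $12s$. On any line, the nonnegative continuous function $s_+(x^2+s)$ therefore vanishes on an interval, possibly empty, and is convex on each remaining interval. Hence it is convex, and so is $g$.

We have $x^2(2x,-1)\in\partial g(x,x^2)$ and $(0,-1)\in\partial g(0,0)$, so (G) holds. However, $g(t,0)=2t^4$ and $\operatorname{dist}((t,0),S)\sim t^2$ as $t\to0$.

This function equals $\max\{0,-y,x^2s+s_+^2\}$, a maximum of three $C^1$ functions. So in [9] and [2, Theorem 4.1], convexity of the individual functions cannot be replaced by convexity of their maximum.

The example has degree 4. We ask whether a lower degree is possible, and how much of an error bound survives in higher degree.

**Definition 1.2** *The class $\mathcal P_d(\mathbb R^n)$ consists of the convex functions $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that:*

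1. *$\Omega:=\operatorname{dom}g$ is closed and semialgebraic, and $S\cap\operatorname{int}\Omega\neq\emptyset$;*
2. *$g|_\Omega$ is continuous, and there is a finite family $\mathcal H$ of polynomials of degree at most $d$ with $g(x)\in\{h(x):h\in\mathcal H\}$ for all $x\in\Omega$.*

For a finite function, item 1 only says that $S\ne\emptyset$. Our main result is the following.

**Theorem 1.1** *Put*
$$\gamma(k,d)=\begin{cases}1&\text{if } d\le3\text{ or }k\le1,\\ d-2&\text{if } d\ge4\text{ and }k=2,\\ d-1&\text{if } d\ge4\text{ and }k\ge3.\end{cases}$$

1. *Every $g\in\mathcal P_d(\mathbb R^n)$ satisfying (G) has a bounded error bound of order $\gamma(\dim S,d)$.*
2. *For all $d\ge4$ and $2\le k\le n$, some nonnegative $g\in\mathcal P_d(\mathbb R^n)$ with $\dim S=k$ satisfies (G) and has no local error bound of order less than $\gamma(k,d)$ at the origin. For $k=2$ it can be taken finite everywhere.*

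To our knowledge, earlier explicit orders for such systems either require convex pieces or grow exponentially with $n$.

- G. Li [7] treated convex polynomials on polyhedral regions, with order $(d-1)^n+1$.
- For $m$ convex polynomial inequalities, Yi, Li and Pong [13] recently obtained the order $d^{\min\{m,n\}}$, improving [6].
- For arbitrary polynomial systems, Li, Mordukhovich and Pham [8] gave orders exponential in $n$.

These results assume no constraint qualification, and without one exponential growth is unavoidable in $\mathcal P_d(\mathbb R^n)$. The classical example
$$\max\{|x_1|^d,\ |x_2|^d-x_1,\dots,|x_n|^d-x_{n-1}\}$$
has $S=\{0\}$ and takes the value $t^{d^n}$ at $(t^{d^{n-1}},\dots,t^d,t)$. Under (G), the order is bounded independently of $n$ and of the number of pieces.

Section 2 collects the tools. Section 3 treats degree at most 3, Section 4 proves the order $d-1$, and Section 5 improves it when $\dim S=2$. The counterexamples are in Section 6, and Section 7 concerns the SCHIP property.

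## 2 Preliminaries

The norm is Euclidean and $\mathbb B$ is the closed unit ball. For a polynomial $h$, we write $h_\nu$ for its homogeneous component of degree $\nu$.

From semialgebraic geometry [5] we use cylindrical decomposition, the curve selection lemma and Puiseux expansions. In particular, a semialgebraic function of one variable is, near $0^+$, either zero or asymptotic to $ct^v$ with $c\neq0$. Its expansion can be differentiated term by term.

For $h\in\mathcal H$, let $\Omega_h$ be the closure of the interior of $\{x\in\Omega:g(x)=h(x)\}$. The first lemma contains standard facts on continuous selections (see [12]).

**Lemma 2.1** *Let $g\in\mathcal P_d(\mathbb R^n)$.*

1. *$g$ is semialgebraic, and Lipschitz on bounded subsets of $\Omega$.*
2. *The sets $\Omega_h$ cover $\Omega$. For $x\in\Omega_h$ we have $g(x)=h(x)$, $\nabla h(x)\in\partial g(x)$ and $\nabla^2h(x)\succeq0$.*

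**Proof.** Split $\Omega$ into finitely many connected semialgebraic sets on which all differences of members of $\mathcal H$ have constant sign. By continuity, $g$ agrees with a single polynomial on each of them. Likewise, every segment in $\Omega$ splits into finitely many intervals on which $g$ agrees with a member of $\mathcal H$. This gives item 1.

The boundary of a closed set is nowhere dense. So the interiors of the sets $\{g=h\}$ cover a dense subset of $\Omega$. The three properties in item 2 hold on these interiors and pass to the closures. □

**Lemma 2.2** *A local error bound of order 1 at $p\in S$ implies (1) at $p$.*

**Proof.** For $u\in N(S,p)$ and $x$ near $p$,
$$\langle u,x-p\rangle\le\|u\|\operatorname{dist}(x,S)\le\alpha\|u\|g_+(x).$$
By convexity, the inequality between the outer terms holds for all $x$. □

Recall also that a Slater point gives a local error bound of order 1 at every feasible point [11].

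**Lemma 2.3** *Let $g\in\mathcal P_d(\mathbb R^n)$ satisfy (G), and let $\bar g$ be the restriction of $g_+$ to the affine hull $L$ of $S$. Then $\bar g\in\mathcal P_d(L)$ and $\bar g$ satisfies (G). If $\bar g$ has a bounded error bound of order $\gamma$, so has $g$.*

**Proof.** The first assertion follows from the definition and (1).

Place the origin in $\operatorname{ri}S\cap\operatorname{int}\Omega$, and take $\rho>0$ with $\rho\mathbb B\subset\Omega$. Write $x=x_L+x_\perp$ with $x_L\in L$ and $x_\perp\in L^\perp$. Since $N(S,0)=L^\perp$, we may apply (1) to a basis of $L^\perp$ and to its negative. This gives $\delta:=\|x_\perp\|\le Cg_+(x)$.

Let $x\in\Omega\cap r\mathbb B$ with $\delta>0$. The point
$$x'=\frac{\rho}{\rho+\delta}\,x_L=\frac{\rho}{\rho+\delta}\,x+\frac{\delta}{\rho+\delta}\Big(-\frac{\rho x_\perp}{\delta}\Big)$$
lies in $\Omega\cap L\cap r\mathbb B$, and $\|x-x'\|\le(1+r/\rho)\delta$. By Lemma 2.1, both $\|x-x'\|$ and $g_+(x')$ are at most $C_rg_+(x)$. Thus
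$$\operatorname{dist}(x,S)\le C_rg_+(x)+\big(\alpha_rC_rg_+(x)\big)^{1/\gamma}.$$
As $g_+$ is bounded on $\Omega\cap r\mathbb B$, the conclusion follows. □

We call $g$ *reduced* if $g\ge0$ and $\operatorname{int}S\ne\emptyset$. By Lemma 2.3, it suffices to prove item 1 of Theorem 1.1 for reduced functions.

This already settles the case $\dim S\le1$, which is an instance of the polyhedral case in [2]. Indeed, either $S=L$, or $S$ is an interval of the line $L$ and we apply (1) at its endpoints.

**Lemma 2.4** *Let $g\in\mathcal P_d(\mathbb R^n)$ be reduced, satisfy (G), and have no bounded error bound of order $\gamma$. After a translation, $0\in\operatorname{bd}S$ and there is $e\in\operatorname{int}S$ with the following properties.*

1. *If $h\in\mathcal H$ and $h_\nu\ne0$, then $h_\nu(e)\ne0$.*
2. *For $x\in\Omega\setminus S$ near $0$, the number $\tau(x):=\min\{\theta\ge0:x+\theta e\in S\}$ is well defined and positive. It tends to $0$ as $x\to0$.*
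3. *For such $x$ and $p=x+\tau(x)e$, there is $c_p>0$ with $g(p-\theta e)\ge c_p\theta$ for all $\theta\ge0$.*
4. *$\liminf g(x)/\tau(x)^\gamma=0$ as $x\to0$ in $\Omega\setminus S$.*

**Proof.** There is a bounded sequence $x_j\in\Omega\setminus S$ with $g(x_j)/\operatorname{dist}(x_j,S)^\gamma\to0$. A subsequence converges to a point of $\operatorname{bd}S$, which we take as origin.

Item 1 holds for a dense set of vectors $e$. Item 2 follows from $\theta e\in\operatorname{int}S$ for $0<\theta\le1$. For $x$ near $0$, we have $p\in\operatorname{bd}S$ and $p+e\in\operatorname{int}S$. A nonzero $u\in N(S,p)$ then satisfies $\langle u,e\rangle<0$, so (1) gives item 3. Item 4 follows from $\operatorname{dist}(x,S)\le\tau(x)\|e\|$. □

In Section 6 we use Finsler's lemma in the following form. If $Q$ and $B$ are quadratic forms, $B\succeq0$, and $Q$ is positive definite on $\ker B$, then $Q+MB\succ0$ for all large $M$.

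## 3 Error bound characterization of Guignard's condition for piecewise cubic systems

**Theorem 3.1** *For $g\in\mathcal P_3(\mathbb R^n)$, the following are equivalent:*

- i) *Guignard's condition (G) holds.*
- ii) *$g$ has a bounded error bound of order 1.*
- iii) *$g$ has a local error bound of order 1 at every point of $S$.*

**Proof.** Clearly ii) implies iii), and iii) implies i) by Lemma 2.2. Assume i), with $g$ reduced.

*Step 1: For each $h\in\mathcal H$, the gradient $\nabla h$ vanishes either everywhere or nowhere on $S\cap\Omega_h$.*

We combine two known ideas. The region where a cubic has a positive semidefinite Hessian is convex (see [1]), and the gradient is constant on the solution set of a convex program [10].

Let $p,q\in S\cap\Omega_h$ with $\nabla h(q)=0$, and put $v=p-q$. The Hessian of $h$ is affine in $x$ and positive semidefinite at $p$ and $q$, hence on $[q,p]$. So $\phi(\lambda)=h(q+\lambda v)$ is convex on $[0,1]$. As $\phi(0)=\phi'(0)=\phi(1)=0$, it vanishes there.

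Thus $\langle\nabla^2h\,v,v\rangle=0$ on $[q,p]$, and semidefiniteness gives $\nabla^2h\,v=0$ on $[q,p]$. Integrating, we obtain $\nabla h(p)=\nabla h(q)=0$.

*Step 2: The estimate.*

Translate so that $\rho\mathbb B\subset S$ for some $\rho>0$. Then
$$\langle u,p\rangle\ge\rho\|u\|\qquad\forall p\in S,\ u\in N(S,p). \tag{2}$$
Fix $r>0$. By compactness, there is $c_r>0$ such that $\|\nabla h\|\ge c_r$ on $S\cap\Omega_h\cap r\mathbb B$ for every $h\in\mathcal H$ whose gradient has no zero on $S\cap\Omega_h$.

Let $x\in(\Omega\setminus S)\cap r\mathbb B$, and let $p$ be the last point of $S$ on $[0,x]$. Some $\Omega_h$ contains a sequence of points of $]p,x]$ tending to $p$. Hence $p\in\Omega_h$ and
$$\langle\nabla h(p),x-p\rangle=g'(p,x-p).$$
The vector $x-p$ is a positive multiple of $p$, so this number is positive by (1) and (2). Step 1 now gives $\|\nabla h(p)\|\ge c_r$.

Since $\nabla h(p)\in\partial g(p)\subset N(S,p)$, inequality (2) yields
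$$g(x)\ge\langle\nabla h(p),x-p\rangle\ge\frac{\rho c_r}{r}\|x-p\|\ge\frac{\rho c_r}{r}\operatorname{dist}(x,S).\qquad□$$

## 4 Error bounds under Guignard's condition in arbitrary degree

**Theorem 4.1** *Let $d\ge3$. Every $g\in\mathcal P_d(\mathbb R^n)$ satisfying (G) has a bounded error bound of order $d-1$.*

**Proof.** Suppose not. We may take $g$ reduced and apply Lemma 2.4 with $\gamma=d-1$. We shall rescale $g$ on a sequence of thin triangles. The limit will be homogeneous of degree $d$, which will contradict the choice of the triangles.

*Step 1: Choice of the triangles.*

Take $x_j\to0$ in $\Omega\setminus S$ with $g(x_j)=o(\tau(x_j)^{d-1})$, and put $p_j=x_j+\tau(x_j)e$. By item 3 of Lemma 2.4, the function
$$\theta\mapsto g(p_j-\theta e)/\theta^{d-1}$$
tends to $+\infty$ at $0^+$. So it attains its minimum over $]0,\tau(x_j)]$ at some $\theta_j$. With $\varepsilon_j=g(p_j-\theta_je)>0$, we have
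$$p_j\to0,\qquad\theta_j\to0,\qquad\varepsilon_j=o(\theta_j^{d-1}). \tag{3}$$

On $T=\{(\lambda,\mu):0\le\mu\le\lambda\le1\}$ define
$$G_j(\lambda,\mu)=\varepsilon_j^{-1}g(\lambda p_j-\mu\theta_je).$$
The vertices of $T$ correspond to the points $0$, $p_j$ and $p_j-\theta_je$ of $\Omega$. Therefore $G_j$ is convex and continuous on $T$, and
$$0\le G_j\le1,\qquad G_j(\lambda,0)=0,\qquad G_j(1,\mu)\ge\mu^{d-1}. \tag{4}$$
The last inequality expresses the minimality of $\theta_j$. Along a subsequence, $G_j$ converges locally uniformly on $\operatorname{int}T$ to a convex function $G$.

*Step 2: The pieces with terms of lower degree become large.*

Let $\mathcal H_0$ be the set of $h\in\mathcal H$ with $h_\nu\ne0$ for some $\nu<d$. For such $h$ and $\nu$, put
$$H_j^h(\lambda,\mu)=\varepsilon_j^{-1}h(\lambda p_j-\mu\theta_je).$$
The coefficient of $\mu^\nu$ in $H^h_j(1,\mu)$ is
$$\frac{(-\theta_j)^\nu}{\varepsilon_j}\cdot\frac{\partial_e^\nu h(p_j)}{\nu!}.$$
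The second factor tends to $h_\nu(e)\neq0$. By (3), the first tends to infinity in absolute value.

So the polynomials $H_j^h(1,\cdot)$ and $H_j^h$ both tend to infinity in norm. Divide each by its norm and pass to a subsequence along which all these quotients converge. The limits are nonzero polynomials. We obtain a finite set $Z\subset\mathbb R$ and a nonzero polynomial $R$ on $\mathbb R^2$ such that, for all $h\in\mathcal H_0$:

- (a) $|H_j^h(1,\mu)|\to\infty$ for every $\mu\notin Z$;
- (b) $|H_j^h|\to\infty$ uniformly on compact subsets of $\{R\ne0\}$.

The other members of $\mathcal H$ are homogeneous of degree $d$, or zero. This has the following consequence.

- (c) Let $z\in T$, and let $I\subset\,]0,1]$ be an interval such that $|H_j^h(\rho z)|>1$ for all $\rho\in I$ and $h\in\mathcal H_0$. Then $\rho^{-d}G_j(\rho z)$ is constant on $I$.

Indeed, by (4) no member of $\mathcal H_0$ is selected at these points. So this continuous function of $\rho$ takes only finitely many values.

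*Step 3: The limit is homogeneous.*

Let $z\in\operatorname{int}T$ with $R(z)\ne0$. Then $\rho\mapsto R(\rho z)$ has finitely many zeros. By (b) and (c), the continuous function $\rho^{-d}G(\rho z)$ is locally constant on $]0,1]$ outside these zeros, and hence constant. By density,
$$G(\rho z)=\rho^dG(z)\qquad\forall z\in\operatorname{int}T,\ 0<\rho\le1. \tag{5}$$

*Step 4: The contradiction.*

Fix $\mu\in\,]0,\frac14[\,\setminus Z$ and put $\lambda=1-\frac1{2d}$. For large $j$, (a) and (c) show that the convex function $\rho\mapsto G_j(\rho,\rho\mu)$ has left derivative $d\,G_j(1,\mu)$ at $\rho=1$. Hence
$$G_j(\lambda,\lambda\mu)\ge\big(1-d(1-\lambda)\big)G_j(1,\mu)\ge\tfrac12\mu^{d-1},$$
and the same lower bound holds for $G$.

On the other hand, $(\frac12,\frac\mu2)$ is the midpoint of $(2\mu,\mu)$ and $(1-2\mu,0)$. Convexity of $G_j$, together with (4) and (5), gives
$$G(\tfrac12,\tfrac\mu2)\le\tfrac12G(2\mu,\mu)=\tfrac12(4\mu)^dG(\tfrac12,\tfrac14)\le\tfrac12(4\mu)^d.$$
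Using (5) once more,
$$\tfrac12\mu^{d-1}\le G(\lambda,\lambda\mu)=(2\lambda)^dG(\tfrac12,\tfrac\mu2)\le\tfrac12(8\mu)^d.$$
This is false for $\mu<8^{-d}$. □

## 5 Error bounds under Guignard's condition: the special case $\dim S=2$

**Theorem 5.1** *Let $d\ge4$. If $g\in\mathcal P_d(\mathbb R^n)$ satisfies (G) and $\dim S=2$, then $g$ has a bounded error bound of order $d-2$.*

**Proof.** We may assume that $n=2$ and $g$ is reduced. Suppose that the conclusion fails. Lemma 2.4 and the curve selection lemma give a semialgebraic arc $\xi$ in $\Omega\setminus S$, tending to $0$, along which
$$g(\xi)=o(\tau^{d-2}),\qquad\text{where }\tau=\tau(\xi). \tag{6}$$

*Step 1: Coordinates.*

Take linear coordinates $(x,y)$ with $e=(0,1)$. Near $0$, the set $S$ is the epigraph of a convex semialgebraic function $f$ with $f(0)=0$, and $\tau(x,y)=f(x)-y$. After a reflection and a shear, both fixing $e$, we have $x\ge0$ along $\xi$ and $f'_+(0)=0$.

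Then $(0,-1)\in N(S,0)$, so (1) gives $g(x,y)\ge-cy$. Along $\xi$ it follows that
$$\tau\le f(x)+g(\xi)/c=f(x)+o(\tau).$$
Thus $0<\tau\le2f(x)$ near the origin. In particular $x>0$, and we may use $t=x$ as parameter. We have
$$\xi(t)=(t,f(t)-\tau(t)),\qquad f(t)\sim c_0t^m,\qquad\tau(t)=O(t^m),$$
with $c_0>0$ and $m>1$.

*Step 2: Choice of a piece.*

By cylindrical decomposition, for small $t$ there are continuous semialgebraic functions $0=\tau_0<\tau_1<\dots<\tau_l=\tau$ such that $g$ agrees with one member of $\mathcal H$ on each open sector
$$\{(t,f(t)-\theta):\tau_i(t)<\theta<\tau_{i+1}(t)\}.$$
Let $i$ be the largest index with $\tau_i=o(\tau)$. Then $i<l$, and $(\tau_{i+1}-\tau_i)/\tau$ has a positive limit. Let $h$ be the polynomial of this sector, and put
$$F=f-\tau_i\sim c_0t^m,\qquad\zeta(t)=(t,F(t))\in\Omega_h.$$

On the vertical section of the sector at $t$, convexity gives $0\le h\le g(\xi(t))$. A polynomial of degree at most $d$ that is bounded by $B$ on an interval of length $\ell$ has its $\nu$-th derivative bounded there by $C_dB\ell^{-\nu}$. So (6) gives
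$$\partial_y^\nu h(\zeta)=o(\tau^{d-2-\nu}). \tag{7}$$
Letting $t\to0$, we find $h_\nu(e)=0$ for $\nu\le d-2$. By the choice of $e$,
$$h=h_{d-1}+h_d. \tag{8}$$

Put $w=-\partial_yh(\zeta)$. This is the right derivative at $\theta=\tau_i$ of the convex function $\theta\mapsto g(t,f(t)-\theta)$. It is positive by item 3 of Lemma 2.4. Write
$$\omega:=wF\sim c_1t^v,\qquad c_1>0.$$
From (7) with $\nu=1$ and from $\tau=O(t^m)$, we get
$$v>(d-2)m. \tag{9}$$
The same convex function vanishes at $\theta=0$. Hence $\psi:=h(\zeta)$ satisfies $0\le\psi\le w\tau_i=o(\omega)$.

*Step 3: The Hessian along $\zeta$.*

Let $D=t\,\frac{d}{dt}$. Differentiating Puiseux expansions gives
$$D\psi=o(\omega),\qquad D^2\psi=o(\omega),\qquad DF\sim mF,\qquad D^2F\sim m^2F.$$
Since $D\psi=t\,\partial_xh(\zeta)-w\,DF$, we have $t\,\partial_xh(\zeta)\sim m\omega$. Therefore
$$E:=\langle\nabla h(\zeta),\zeta\rangle\sim(m-1)\omega.$$
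By (8) and Euler's identity, $E-(d-1)\psi=h_d(\zeta)=O(t^d)$. It follows that
$$v\ge d. \tag{10}$$

Let $Q=\nabla^2h(\zeta)$. Using (8) in the first line and the chain rule in the other two, we find
$$\begin{aligned}
Q(\zeta,\zeta)&=2(d-1)E-d(d-1)\psi&&\sim 2(d-1)(m-1)\,\omega,\\
Q(\zeta,D\zeta)&=DE-D\psi&&\sim v(m-1)\,\omega,\\
Q(D\zeta,D\zeta)&=D^2\psi-t\,\partial_xh(\zeta)+w\,D^2F&&\sim m(m-1)\,\omega.
\end{aligned}$$
As $Q\succeq0$, the Cauchy–Schwarz inequality gives $v^2\le2(d-1)m$. But (9) and (10) give $v^2>d(d-2)m$. Hence $d(d-2)<2(d-1)$, which is false for $d\ge4$. □

This completes the proof of item 1 of Theorem 1.1.

## 6 Counterexamples

Throughout this section $d\ge4$. Both constructions use a polynomial that is convex in a thin region along a curve ending at the origin. Other constraints confine it to that region and supply the normal vectors at the origin.

**Example 6.1 ($\dim S=2$ and $g$ finite on $\mathbb R^2$)** Put $s=x^2-y$ and
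$$h(x,y)=y^{d-3}s+My^{d-4}s^2.$$
At $(1,1)$, the Hessian of $h$ is $Q+2M\nabla s\nabla s^{\top}$, where $Q$ is the Hessian of $y^{d-3}s$. The line $\nabla s^\perp$ is spanned by $v=(1,2)$, and $Q(v,v)=2$. By Finsler's lemma, we can fix $M>0$ with $\nabla^2h(1,1)\succ0$.

Since $h(\pm tx,t^2y)=t^{2(d-2)}h(x,y)$, there is $\eta\in\,]0,\frac12]$ such that
$$\nabla^2h\succ0\quad\text{on }\{y>0,\ y\le x^2\le(1+2\eta)y\}. \tag{11}$$
Let
$$K=\{x^2\le(1+2\eta)y,\ y\le2\},\qquad q(x,y)=\max\{x^2-(1+\eta)y,\ y-1\}.$$
Define $g_0$ on $K$ as $h$ where $s\ge0$ and as $0$ elsewhere. Then $0\le g_0\le Cy$ on $K$ for some $C>0$. Fix $A>C/\eta$ and set
$$g=\max\{g_0,Aq\}\ \text{ on }K,\qquad g=Aq\ \text{ outside }K.$$

**Proposition 6.1** *This function belongs to $\mathcal P_d(\mathbb R^2)$ and satisfies (G). It has no local error bound of order less than $d-2$ at the origin.*

**Proof.** *Convexity.* On $\operatorname{bd}K$ we have $q\ge\eta y$. So $g=Aq$ near each point of $\operatorname{bd}K\setminus\{0\}$, and $g$ is continuous on $\mathbb R^2$.

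Near a point of $\operatorname{int}K$, the function $g_0$ equals $0$, $h$ or $\max\{0,h\}$, and it is locally convex by (11). Thus $g$ is convex on every segment that avoids the origin. By continuity it is convex.

*Guignard's condition.* Outside $K$ we have $q>0$. Hence $g\ge0$ and $S=\{x^2\le y\le1\}$. The cone $N(S,p)$ is generated by the gradients of the active constraints among $s\le0$ and $y\le1$. The convex set $\partial g(p)$ contains $0$ and a positive multiple of each such gradient:

- it contains $(0,A)$ when $y=1$;
- it contains $\nabla h(p)=y^{d-3}\nabla s(p)$ when $s(p)=0$ and $p\ne0$;
- it contains $(0,-A(1+\eta))$ when $p=0$.

So (G) holds.

*Failure of smaller orders.* Let $\xi_t=(\sqrt{1+\eta}\,t,t^2)$ with $0<t\le1$. Then $q(\xi_t)=0$, $s(\xi_t)=\eta t^2$ and
$$g(\xi_t)=(\eta+M\eta^2)\,t^{2(d-2)}.$$
Since $s$ is locally Lipschitz and nonpositive on $S$, we have $\operatorname{dist}(\xi_t,S)\ge ct^2$. Letting $t\to0$ excludes every order below $d-2$. □

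In the plane, the Hessian computation of Section 5 prevents anything worse. In three dimensions, the curvature of a second-order cone supplies the missing convexity.

**Example 6.2 ($\dim S=3$)** On $\mathbb R^3$ put $\Delta=y^2-xz$ and
$$h=z^{d-2}(x^2-z)+M_1\,xz^{d-3}\Delta+M_2\,z^{d-4}\Delta^2.$$
This polynomial has degree $d$. At $\mathbf 1=(1,1,1)$ its Hessian is
$$Q_0+M_1Q_1+2M_2\nabla\Delta\nabla\Delta^\top,$$
where $Q_0$ and $Q_1$ are the Hessians of $z^{d-2}(x^2-z)$ and $xz^{d-3}\Delta$.

The plane $\nabla\Delta(\mathbf 1)^\perp$ consists of the vectors $v=(\sigma-\rho,\sigma,\sigma+\rho)$. On it,
$$Q_1(v,v)=2\Delta(v)=2\rho^2,\qquad Q_0(\mathbf 1,\mathbf 1)=2(d-1)>0.$$
Apply Finsler's lemma first on this plane and then on $\mathbb R^3$. We obtain $M_1>0$ and then $M_2>0$ such that $\nabla^2h(\mathbf 1)\succ0$.

For $x,z>0$ put
$$a=\frac{x^2}{z},\qquad b=1-\frac{y^2}{xz},\qquad\phi(b)=1-M_1b+M_2b^2.$$
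Then
$$h=z^{d-1}\big(a\,\phi(b)-1\big). \tag{12}$$
The functions $a$ and $b$ are invariant under $y\mapsto-y$ and under the linear maps
$$\delta_t(x,y,z)=(t^2x,t^3y,t^4z),\qquad t>0.$$
Also $h\circ\delta_t=t^{4(d-1)}h$. So positive definiteness of $\nabla^2h$ depends only on $(a,b)$.

Choose $\beta\in\,]0,1[$ such that $\phi$ is positive and strictly decreasing on $[0,\beta]$, and
$$\nabla^2h\succ0\quad\text{when }1\le a\le1+\beta\text{ and }0\le b\le\beta. \tag{13}$$
Then choose $\eta\in\,]0,\beta]$ with $(1+\eta)\phi(\beta)<1$. Define
$$\Omega=\{x\ge0,\ y^2\le xz,\ x^2\le(1+\eta)z\},$$
$$P=\{(x,y,z)\in\Omega: x>0,\ b\le\beta,\ a\phi(b)\ge1\}.$$
The set $\Omega$ is closed and convex, being the intersection of a second-order cone and a solid parabolic cylinder. Finally, set
$$g=h\ \text{ on }P,\qquad g=0\ \text{ on }\Omega\setminus P,\qquad g=+\infty\ \text{ outside }\Omega.$$

**Proposition 6.2** *This function belongs to $\mathcal P_d(\mathbb R^3)$, satisfies (G), and has $\dim S=3$. It has no local error bound of order less than $d-1$ at the origin.*

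**Proof.** *Convexity.* On $P$ we have $1\le a\le1+\eta$ and $0\le b<\beta$. In particular $z\le x^2$ on $P$, so $P\cup\{0\}$ is closed.

Near a point of $P$, formula (12) shows that $g=\max\{0,h\}$ on $\Omega$, and $h$ is convex near that point by (13). Near a point of $\Omega\setminus(P\cup\{0\})$, we have $g=0$ on $\Omega$. Continuity at the origin follows from $0\le g\le|h|$ on $\Omega$.

Thus $g$ is continuous on $\Omega$. As $0\notin\operatorname{int}\Omega$, it is locally convex on $\operatorname{int}\Omega$, and hence convex.

The function $g$ vanishes at the points of $\Omega$ where $x=0$ or $a\le1$. Therefore
$$(1+\eta)^{-1}\Omega\subset S\subset\Omega. \tag{14}$$
So $S$ has interior points, and $g\in\mathcal P_d(\mathbb R^3)$.

*Guignard's condition.* Since $g\ge0$ and $\operatorname{dom}g=\Omega$, we have $N(\Omega,p)\subset\partial g(p)$ for all $p\in S$. So (1) holds whenever $N(S,p)=N(\Omega,p)$. This equality holds at $p=0$ by (14). It also holds at $p\notin P\cup\{0\}$, where $S$ and $\Omega$ coincide locally.

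Let $p\in S\cap P$. Take a small ball $U$ centred at $p$ such that $h$ is convex on $U$ and $g=h_+$ on $\Omega\cap U$. For $\lambda<1$ close to $1$, the point $\lambda p$ lies in $\Omega\cap U$, and (12) gives
$$h(\lambda p)=(\lambda z)^{d-1}(\lambda-1)<0.$$
So the inequality $h\le0$ on $\Omega\cap U$ has a Slater point. Hence $g$ has a local error bound of order 1 at $p$, and Lemma 2.2 gives (1).

*Failure of smaller orders.* The point $\xi=(1+\eta)\mathbf 1$ has $a=1+\eta$ and $b=0$, so it lies in $P\setminus S$. The sets $\Omega$, $P$ and $S$ are invariant under $\delta_t$. For $0<t\le1$ we also have $\|\delta_tv\|\ge t^4\|v\|$. Consequently
$$\operatorname{dist}(\delta_t\xi,S)\ge t^4\operatorname{dist}(\xi,S),\qquad g(\delta_t\xi)=t^{4(d-1)}g(\xi).$$
Letting $t\to0$ excludes every order below $d-1$. □

**Example 6.3 (Higher dimensions)** We add variables as in [2, Example 6.3]. Let $2\le k\le n$ and $k_0=\min\{k,3\}$, and let $g$ be the function constructed above on $\mathbb R^{k_0}$. Put
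$$\tilde g(x,x',x'')=g(x)+\|x''\|_1,\qquad x'\in\mathbb R^{k-k_0},\quad x''\in\mathbb R^{n-k}.$$
Then $\tilde g\in\mathcal P_d(\mathbb R^n)$, and its solution set $S\times\mathbb R^{k-k_0}\times\{0\}$ has dimension $k$. Both (G) and the failure of smaller orders pass to $\tilde g$. This proves item 2 of Theorem 1.1.

**Remark 6.1** Example 6.2 uses its domain. For the subclass of functions that are finite everywhere, with $d\ge4$ and $\dim S\ge3$, Theorem 4.1 and Example 6.1 (with added variables) place the best order in $[d-2,d-1]$. We have not determined its value for that subclass.

**Remark 6.2** The assumption $S\cap\operatorname{int}\Omega\ne\emptyset$ cannot be dropped. Take $g$ from Example 6.1, and let $\hat g(x,y,z)$ equal $z$ on the epigraph of $g$ and $+\infty$ elsewhere. This function is linear on its domain, and its solution set is $S\times\{0\}$. It satisfies (1) because $z\ge g(x,y)\ge0$ on the domain. The points $(\xi_t,g(\xi_t))$ exclude every order below $d-2$, and $d$ is arbitrary.

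## 7 Consequences for the SCHIP property

Closed convex sets $C_1,\dots,C_m$ with nonempty intersection $C$ have the SCHIP property if $N(C,p)=\sum_iN(C_i,p)$ for all $p\in C$. Bounded linear regularity, which is inequality (15) below with exponent 1, implies SCHIP [3]. The converse fails in general [4].

**Theorem 7.1** *Let $C_i=\{g_i\le0\}$, where each $g_i\in\mathcal P_d(\mathbb R^n)$ is finite and has its own Slater point. Suppose that these sets have the SCHIP property, and let $k=\dim C$. Then for every $r>0$ there is $\alpha_r>0$ such that*
$$\operatorname{dist}(x,C)^{\gamma(k,d)}\le\alpha_r\sum_{i=1}^m\operatorname{dist}(x,C_i)\qquad\forall x\in r\mathbb B. \tag{15}$$
*In particular, for such sets with $d\le3$, SCHIP is equivalent to bounded linear regularity. For $d\ge4$ and $k=2$, the exponent $d-2$ cannot be lowered, even for two sets in $\mathbb R^3$.*

**Proof.** The function $g=\sum_i(g_i)_+$ belongs to $\mathcal P_d(\mathbb R^n)$, and its solution set is $C$.

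Let $u\in N(C,p)$ and write $u=\sum_iu_i$ with $u_i\in N(C_i,p)$. By Slater's condition and Lemma 2.2, we have $(g_i)_+\ge c\langle u_i,\cdot-p\rangle$ for all $i$ and all small $c>0$. Adding these inequalities shows that $g$ satisfies (G). On bounded sets, $(g_i)_+$ is at most a multiple of $\operatorname{dist}(\cdot,C_i)$. So (15) follows from Theorem 1.1.

For the last assertion, take $g$ from Example 6.1 and put
$$C_1=\{(x,y,z):g(x,y)-z\le0\},\qquad C_2=\{(x,y,z):z\le0\}.$$
Then $C=S\times\{0\}$ and $N(C,(p,0))=N(S,p)\times\mathbb R$.

Let $u\in N(S,p)$. By (1), $(u,-\lambda)\in N(C_1,(p,0))$ for all large $\lambda$. Since $N(C_2,(p,0))=\{0\}\times\mathbb R_+$, the SCHIP property holds.

The point $(\xi_t,0)$ lies in $C_2$. Its distance to $C_1$ is at most $g(\xi_t)=O(t^{2(d-2)})$, while its distance to $C$ is at least $ct^2$. This excludes every exponent below $d-2$. □
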